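# The Exact Recovery Thresholds of the Geometric Median Subspace Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric median subspace (GMS) estimator of Zhang and Lerman is a convex, parameter-free method for finding a $d$-dimensional subspace of $\mathbb R^D$ from $N_1$ inliers and $N_0$ outliers. We replace their sufficient conditions for exact recovery by a necessary and sufficient one, and we evaluate it for Gaussian data. Two sharp thresholds appear. Writing $m=D-d$, the number of outliers must exceed $m+(1+o(1))(m^2\log m)^{1/3}$, and the recovery probability has a Gumbel limit in the critical window. The number of inliers must exceed an explicit value, which we find for isotropic data in all dimensions and for well-conditioned covariances in high dimensions. We also find the sharp threshold of the tighter relaxation REAPER. With a sample size linear in $D$, GMS can recover the subspace where REAPER is not exact, and below the threshold of Tyler's M-estimator.

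## 1. Introduction

Fitting a subspace to data that contain outliers is a nonconvex problem, and convex relaxation is one of the few ways to solve it with guarantees. Given $x_1,\dots,x_N\in\mathbb R^D$, the GMS estimator of Zhang and Lerman (2014) is a solution $\hat Q$ of
$$
\text{minimize } F(Q)=\sum_{i=1}^N\|Qx_i\|\quad\text{subject to } Q=Q^T,\ \operatorname{tr}Q=1. \tag{1}
$$
Suppose that $N_1$ points, the inliers, lie in a $d$-dimensional subspace $L^*$, and that the other $N_0$ points do not. We say that $\hat Q$ recovers the subspace exactly if $\ker\hat Q=L^*$. This paper determines when that happens. Throughout, $m=D-d$.

### 1.1 Previous Work

The main theorem of Zhang and Lerman (2014) gives exact recovery under three conditions. Two of them compare the spread of the inliers with the size of the outliers. The third requires an oracle version of (1) to have solutions of rank $m$.

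The standard benchmark is the haystack model, with inliers $N(0,\sigma_1^2P_{L^*}/d)$ and outliers $N(0,\sigma_0^2I/D)$. For this model they proved recovery when
$$
\frac{N_1}{N_0}>4\,\frac{\sigma_0}{\sigma_1}\,\frac{d}{\sqrt{mD}} \tag{2}
$$
and $N$ exceeds an unspecified function of the parameters. They observed numerically that the rank condition holds for $N_0=2m$, but left this unproved.

Lerman, McCoy, Tropp and Zhang (2015) introduced REAPER, a tighter relaxation that takes $d$ as input. It succeeds with a linear sample size. For $d<D/2$, their Theorem 3.1 asks for $N_1/d$ to exceed about $60(\sigma_0/\sigma_1)(N_0/D+1)+4\pi$.

Among nonconvex methods, Tyler's M-estimator recovers $L^*$ from data in general position when $N_1/d>N_0/m$ (Zhang, 2016). Lerman and Zhang (2026) settled the case of equality, and Hardt and Moitra (2013) showed that the worst-case problem is Small Set Expansion hard below this ratio. Further guarantees hold for very large samples, under conditions on the initialization, or under other conditions on the data (Maunu, Zhang and Lerman, 2019; Lerman and Zhang, 2024; Lerman, Li, Maunu and Zhang, 2025). Some of these allow smaller ratios. Lerman and Maunu (2018) survey the area. To our knowledge, no sharp threshold was known for GMS or REAPER.

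### 1.2 This Work

We make the following contributions.

1. We give a deterministic necessary and sufficient condition for exact recovery. It implies the main theorem of Zhang and Lerman (2014).
2. We locate the transition of the rank condition at $N_0-m\sim(m^2\log m)^{1/3}$ and find its limit law. In particular, we prove the observation about $N_0=2m$.
3. We find the sharp threshold for the number of inliers, with no restriction on how the sample size grows with the dimensions. In the haystack model with $d,m\to\infty$, it is the solution of
$$
\frac{\sqrt{N_1(N_1-d)}}{N_0}=\frac{\sigma_0}{\sigma_1}\,\frac d{\sqrt{mD}}.
$$
4. We find the sharp threshold of REAPER in the haystack model.

These results concern the exactness of the two convex programs. We do not claim that they are optimal among all efficient algorithms.

The oracle problem, and the idea of perturbing its solution, come from Zhang and Lerman (2014). For points of equal norm, the dual of that problem is the optimal dual frame problem of Lopez and Han (2010). Studying an M-estimator through nearly constant weights goes back to work on Maronna's and Tyler's estimators (Couillet, Pascal and Silverstein, 2015; Zhang, Cheng and Singer, 2016). Here we need to follow the weights beyond the point where some of them vanish. We do so by allowing them to be negative.

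### 1.3 Structure of This Paper

Section 2 states the results for GMS, and §3 compares GMS with other estimators. Section 4 contains the proofs, and §5 concludes.

## 2. Exact Subspace Recovery by GMS

We set up the notation in §2.1, give the deterministic criterion in §2.2, and evaluate it for Gaussian data in §2.3.

### 2.1 Problem Formulation

Assume $d,m,N_0\ge1$, and identify $L^*\oplus L^{*\perp}$ with $\mathbb R^d\times\mathbb R^m$. The inliers are $(z_j,0)$, and the outliers are $(\xi_i,y_i)$ with $y_i\ne0$. Let $Y$ be the matrix with rows $y_i^T$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

Restricting (1) to matrices that vanish on $L^*$ gives the *oracle problem*
$$
\lambda=\min\Big\{\sum_i\|Qy_i\|:\ Q=Q^T\in\mathbb R^{m\times m},\ \operatorname{tr}Q=1\Big\}. \tag{3}
$$
The *rank condition* $\mathcal R$ states that (3) has an invertible minimizer.

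A *certificate* is a matrix $U$ with rows $u_i^T$ such that $\|u_i\|\le1$ and $U^TY=\lambda I$. Certificates always exist. If $Q_0$ is an invertible minimizer of (3), the only certificate is given by $u_i=Q_0y_i/\|Q_0y_i\|$ (Lemma 5). Given a certificate, define
$$
B=\sum_iu_i\xi_i^T,\qquad H=(\lambda^2I_d+B^TB)^{1/2},
$$
$$
\mathcal S=\inf\Big\{\sum_j\|Wz_j\|:\ W\in\mathbb R^{d\times d},\ \operatorname{tr}(WH)=1\Big\}. \tag{4}
$$
The matrix $H$ depends only on the outliers. When it is invertible, $\mathcal S$ is the optimal GMS value for the points $H^{-1}z_j$.

### 2.2 Exact Recovery under Deterministic Conditions

**Theorem 1.**

(i) *Suppose that the inliers span $L^*$ and that $\mathcal S>1$ for some certificate. Then the minimizers of (1) are exactly those of (3), extended by zero on $L^*$.*

(ii) *Problem (1) has a minimizer with kernel $L^*$ if and only if $\mathcal R$ holds and $\mathcal S\ge1$.*

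To compare with Theorem 1 of Zhang and Lerman (2014), let $\mathcal P$ be the optimal GMS value of the inliers in $\mathbb R^d$. Put
$$
a_\perp=\min_{\|v\|=1}\sum_i|v^Ty_i|,\qquad a_\parallel=\max_{\|v\|=1}\sum_i|v^T\xi_i|.
$$
Their first two conditions say that $\mathcal P>\sqrt2\max(a_\perp,a_\parallel)$. We have $\lambda\le a_\perp$ and $\|B\|\le a_\parallel$. With $|W|=(W^TW)^{1/2}$, we also have $\sum_j\|Wz_j\|\ge\mathcal P\operatorname{tr}|W|$ and $\operatorname{tr}(WH)\le\|H\|\operatorname{tr}|W|$. Their conditions therefore give $\mathcal S\ge\mathcal P/\|H\|>1$, so part (i) implies their theorem.

### 2.3 Exact Recovery under Probabilistic Models

Let the inliers $z_j\sim N(0,\Sigma_1)$ and the outliers $(\xi_i,y_i)\sim N(0,\Sigma_0)$ be independent. We consider a sequence of such models in which the condition numbers of $\Sigma_0$ and $\Sigma_1$ stay bounded. All other parameters may vary. We write "w.h.p." for "with probability tending to one".

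#### 2.3.1 The Number of Outliers

**Theorem 2.** *Suppose that $m\to\infty$, and define $w$ by*
$$
(N_0-m)^3=m^2\Big(\log m-\tfrac12\log(4\pi\log m)+w\Big).
$$
*Then $\mathbb P(\mathcal R)=\exp(-e^{-w})+o(1)$. If instead $m$ is bounded and $N_0\to\infty$, then $\mathcal R$ holds w.h.p.*

The transition does not depend on $\Sigma_0$. As an illustration, at $m=80$ the limiting formula reaches $0.99$ near $N_0=1.44m$. The empirical rule of Zhang and Lerman (2014, §5.1) is $N_0\ge1.5m$.

#### 2.3.2 The Number of Inliers

Let $\Sigma_\perp$ be the covariance of $y_i$. Write $\xi_i=Ay_i+\xi_i'$, where $\xi_i'$ is independent of $y_i$ and has covariance $\Sigma_c$. For $g\sim N(0,I_q)$, put $c_q=\mathbb E\|g\|/\sqrt q$. Thus $\sqrt{2/\pi}\le c_q\le1$, and $c_q\to1$ as $q\to\infty$. For $N_0\ge m$, define
$$
\theta=\frac{c_m}{c_d\,d}\left[N_0(N_0-m)\frac{\operatorname{tr}\big(\Sigma_1^{-1}(I+AA^T)\big)}{\operatorname{tr}\Sigma_\perp^{-1}}+N_0\operatorname{tr}(\Sigma_1^{-1}\Sigma_c)\right]^{1/2}
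$$
and
$$
N^*(\theta)=\frac d2\Big(1+\sqrt{1+4\theta^2}\Big).
$$
Thus $N^*(N^*-d)=\theta^2d^2$. In the haystack model the formula becomes
$$
\theta=\frac{c_m\sigma_0}{c_d\sigma_1}\,\frac{N_0}{\sqrt{mD}}. \tag{5}
$$

**Theorem 3.** *Let $N_0,N_1\to\infty$ with $N_0\ge m$, and fix $0<\varepsilon<1$. Assume either the haystack model, or that $\min(d,m)\to\infty$.*

(i) *If $N_1\ge(1+\varepsilon)N^*(\theta)$, then with probability $\mathbb P(\mathcal R)-o(1)$, problem (1) has a unique minimizer and its kernel is $L^*$.*

(ii) *If $N_1\le(1-\varepsilon)N^*(\theta)$, then w.h.p. no minimizer of (1) has kernel $L^*$.*

Combining the three theorems, GMS recovers $L^*$ w.h.p. if
$$
N_0-m\ge(1+\varepsilon)(m^2\log m)^{1/3}\quad\text{and}\quad N_1\ge(1+\varepsilon)N^*(\theta).
$$
It fails w.h.p. if either inequality is reversed, with $1-\varepsilon$ in place of $1+\varepsilon$. For fixed $d$ and $D$, the optimal constant in (2) is $c_m/c_d$.

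## 3. Comparison with Other Estimators

### 3.1 REAPER

REAPER minimizes $F(Q)$ subject to $0\preceq Q\preceq I$ and $\operatorname{tr}Q=m$. The only feasible matrix with kernel $L^*$ is $P_{L^{*\perp}}$.

**Theorem 4.** *Assume the haystack model with $N_0,N_1\to\infty$, and fix $0<\varepsilon<1$. With $\theta$ given by (5), let*
$$
\theta_R=\theta\sqrt{\big(1+\sqrt{m/N_0}\big)^4+m/N_0}.
$$
*If $N_1\ge(1+\varepsilon)N^*(\theta_R)$, then w.h.p. $P_{L^{*\perp}}$ is the unique solution of REAPER. If $N_1\le(1-\varepsilon)N^*(\theta_R)$, then w.h.p. it is not a solution.*

REAPER needs no rank condition. However, $\theta_R>\theta$, so the tighter relaxation has the higher inlier threshold.

### 3.2 Tyler's M-Estimator

Take $\sigma_0=\sigma_1$, and let $d/D$ converge to a number in $(0,1)$. Replacing $c_m$ and $c_d$ by their limit $1$, we get
$$
N^*(\theta)<\frac{N_0d}{m}\quad\Longleftrightarrow\quad N_0>\frac{mD}d.
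$$
So GMS succeeds below the threshold of Tyler's M-estimator with only $O(D)$ points, and without knowing $d$. For $d=D/2$ and $N_0=5D$, the limiting values of $N_1/d$ are as follows.

| GMS (Theorem 3) | Tyler's M-estimator | REAPER (Theorem 4) | Formula (2) |
|---|---|---|---|
| 7.59 | 10 | 12.96 | 28.28 |

Formula (2) had not been proved at this sample size.

## 4. Proofs of Theorems

We write $a\lesssim b$ if $a\le Cb$ with $C$ constant along the sequence of models, and $a\asymp b$ if $a\lesssim b\lesssim a$. We write $a\approx b$ if $a/b\to1$ in probability. Limits can be checked along subsequences, so we may treat each asymptotic regime separately. The vector $\operatorname{diag}(M)$ is the diagonal of $M$, the matrix $\operatorname{Diag}(v)$ has diagonal $v$, and $\circ$ is the entrywise product.

### 4.1 Proof of Theorem 1

We call $Y$ *generic* if $N_0>m$ and any $m$ of its rows are linearly independent. In that case, a matrix that has every $y_i$ as an eigenvector is scalar. Parts (a) and (c) below adapt Lemma 14 and Theorem 2 of Zhang and Lerman (2014).

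**Lemma 5.**

(a) *Dropping the symmetry constraint does not change the optimal values of (1) and (3).*

(b) *A certificate exists. For every certificate and every minimizer $Q$ of (3), $u_i=Qy_i/\|Qy_i\|$ whenever $Qy_i\ne0$. If $V^TY=I$, then the rows of $V$ satisfy $\lambda\max_i\|v_i\|\ge1$.*

(c) *If $Y$ is generic and $\mathcal R$ holds, then (3) has a unique minimizer.*

(d) *If $Y$ is generic and $\lambda>\max_i\|y_i\|$, then $\mathcal R$ holds.*

*Proof.* (a) We have $\||Q|x\|=\|Qx\|$ and $\operatorname{tr}|Q|\ge\operatorname{tr}Q$. So $|Q|/\operatorname{tr}|Q|$ is at least as good as $Q$.

(b) By (a), a minimizer $Q$ is optimal among all matrices of trace one. The subgradient condition gives vectors with $\|u_i\|\le1$ and $u_i^TQy_i=\|Qy_i\|$ such that $U^TY$ is scalar. Pairing with $Q$ shows that the scalar is $\lambda$. For any certificate and any minimizer, $\lambda=\sum u_i^TQy_i\le\sum\|Qy_i\|=\lambda$, which forces equality in each term. Finally, $1=\sum v_i^TQy_i\le\lambda\max\|v_i\|$.

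(c) Let $Q_0$ be an invertible minimizer and $Q$ any minimizer. By (b), every $y_i$ is an eigenvector of $Q_0^{-1}Q$. Hence $Q=Q_0$.

(d) Suppose a minimizer has a kernel of dimension $j\ge1$. Since $j<m$, this kernel contains at most $j$ of the $y_i$. For the other indices, $u_i$ is orthogonal to the kernel. Pairing $U^TY=\lambda I$ with the projector onto the kernel gives $j\lambda\le j\max\|y_i\|$, a contradiction. ∎

Now put
$$
T=\begin{pmatrix}\lambda I_d\\-B\end{pmatrix}.
$$
Since $T^TT=H^2$, we can write $T=\Omega H$ with $\Omega^T\Omega=I_d$. Let $Q$ have trace one and blocks $Q_{ab}$, and let $Q_1$ consist of its first $d$ columns. The outliers contribute to $F(Q)$ at least
$$
\sum_iu_i^T(Q_{21}\xi_i+Q_{22}y_i)=\langle B,Q_{21}\rangle+\lambda(1-\operatorname{tr}Q_{11})=\lambda-\langle T,Q_1\rangle.
$$
If $\mathcal S>0$, then (4) gives $\langle T,Q_1\rangle=\operatorname{tr}(\Omega^TQ_1H)\le\mathcal S^{-1}\sum_j\|Q_1z_j\|$. Therefore
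$$
F(Q)\ge\lambda+(1-\mathcal S^{-1})\sum_j\|Q_1z_j\|. \tag{6}
$$
This proves (i) and the sufficiency in (ii).

Conversely, a minimizer with kernel $L^*$ restricts to an invertible minimizer $Q_0$ of (3). Suppose that $\mathcal S<1$, and choose $W$ with $\operatorname{tr}(WH)=1$ and $\sum_j\|Wz_j\|<1$. Let $Q_t$ have first $d$ columns $t\Omega W$ and last $m$ columns $\binom0{Q_0}$. The outlier terms are differentiable at $t=0$, and $\langle T,\Omega W\rangle=1$. Hence, for small $t>0$,
$$
F(Q_t)-\lambda\operatorname{tr}Q_t=t\Big(\sum_j\|Wz_j\|-1\Big)+o(t)<0.
$$
By Lemma 5(a), the optimal value of (1) is less than $\lambda$. This is a contradiction. ∎

### 4.2 Auxiliary Estimates

If $o$ is uniform on the unit sphere of $\mathbb R^n$ and $\Theta,\Theta'$ are symmetric, then
$$
\mathbb E\,(o^T\Theta o)(o^T\Theta'o)=\frac{\operatorname{tr}\Theta\operatorname{tr}\Theta'+2\operatorname{tr}(\Theta\Theta')}{n(n+2)}. \tag{7}
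$$

#### 4.2.1 Gaussian Matrices

Let $\Xi$ be an $n\times q$ standard Gaussian matrix with rows $g_i^T$, and let $R=(\Xi^T\Xi)^{-1}$.

**Lemma 6.** *Let $k=n-q\to\infty$, let $\Phi\succeq0$ be deterministic, and put $S=\Phi^{1/2}R\Phi^{1/2}$. Then*
$$
\operatorname{tr}S=\big(1+O_P(k^{-1/2})\big)\frac{\operatorname{tr}\Phi}k,\qquad
\operatorname{tr}S^2=\big(1+O_P(k^{-1/4})\big)\frac{(\operatorname{tr}\Phi)^2}{k^3}+O_P\Big(\frac{\operatorname{tr}\Phi^2}{k^2}\Big).
$$

*Proof.* We may take $\Phi$ diagonal. A $j\times j$ principal submatrix of $R$ is the inverse of a standard Wishart matrix with $k+j$ degrees of freedom (Muirhead, 1982, §3.2). For $j\le4$, write this Wishart matrix as $k(I+k^{-1/2}\Delta)$. Every fixed moment of $\Delta$ and of $(I+k^{-1/2}\Delta)^{-1}$ is bounded for large $k$. So, in $L^4$,
$$
kR_{aa}=1+O(k^{-1/2}),\qquad k^{3/2}R_{ab}=-\Delta_{ab}+O(k^{-1/2})\quad(a\ne b).
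$$
The first estimate gives $\operatorname{tr}S$ and bounds the diagonal part of $\operatorname{tr}S^2$.

Entries of $\Delta$ with disjoint pairs of indices are independent. Hence the variables $k^3R_{ab}^2$ have mean $1+O(k^{-1/2})$, bounded variance, and covariance $O(k^{-1/2})$ for disjoint pairs. The variance of $\sum_{a\ne b}\Phi_{aa}\Phi_{bb}k^3R_{ab}^2$ is thus
$$
O\big(k^{-1/2}(\operatorname{tr}\Phi)^4+(\operatorname{tr}\Phi)^2\operatorname{tr}\Phi^2\big).
$$
Apply Chebyshev's inequality, together with $\operatorname{tr}\Phi\,(\operatorname{tr}\Phi^2)^{1/2}\le(\operatorname{tr}\Phi)^2/k+k\operatorname{tr}\Phi^2$. ∎

**Lemma 7.** *Let $n\to\infty$ with $\liminf n/q>1$. For a deterministic nonzero $H\in\mathbb R^{q\times q}$, let*
$$
\mathcal V(H)=\min\Big\{\sum_i\|Wg_i\|:\ \operatorname{tr}(WH)=1\Big\}.
$$
*Suppose that either* (a) $\|H\|/\|H\|_F\to0$, *or* (b) *$q$ is fixed and $qHH^T/\|H\|_F^2\to I$. Then*
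$$
\mathcal V(H)^2\approx c_q^2\,n(n-q)/\|H\|_F^2.
$$

*Proof.* (a) Here $q\to\infty$. Put $v_i=H^TRg_i$, $\tau=\sum\|v_i\|^2$ and $s=\sqrt{\tau/n}$. Lemma 6 with $\Phi=HH^T$ gives
$$
\tau=\operatorname{tr}S\approx\|H\|_F^2/(n-q),\qquad\operatorname{tr}S^2=o_P(\tau^2).
$$
The choice $W=H^TR/\tau$ and Cauchy–Schwarz give $\mathcal V(H)\le1/s$.

The Gram matrix of the $v_i$ has the same nonzero eigenvalues as $S$, and its law is invariant under orthogonal conjugation. By (7), conditionally on these eigenvalues, $\sum(\|v_i\|^2-s^2)^2$ has mean at most $2\operatorname{tr}S^2/n$. Hence $\sum(\|v_i\|-s)^2=o_P(ns^2)$.

By Kashin's theorem for random subspaces (Pisier, 1989, Chapter 6), w.h.p. $\|\Xi v\|_1\gtrsim\sqrt n\|\Xi v\|$ for all $v$. Take $v=W^T\gamma$ and average over a standard Gaussian vector $\gamma$. This gives $\sum\|Wg_i\|\gtrsim(n\sum\|Wg_i\|^2)^{1/2}$ for all $W$. So, uniformly over feasible $W$,
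$$
1=\sum v_i^TWg_i\le s\sum\|Wg_i\|+\Big(\sum(\|v_i\|-s)^2\sum\|Wg_i\|^2\Big)^{1/2}\le(1+o_P(1))\,s\sum\|Wg_i\|.
$$
Thus $\mathcal V(H)\approx1/s$, as claimed.

(b) By scaling and polar decomposition, we may assume $H\to I$. The law of large numbers and compactness give $\sum\|Wg_i\|\approx n\mathbb E\|Wg_1\|$ uniformly over $W\ne0$. Moreover,
$$
\mathbb E\|Wg_1\|\ge\mathbb E\,g_1^TWg_1/\|g_1\|=c_q\operatorname{tr}W/\sqrt q,
$$
with equality at $W=I/q$. Hence $\mathcal V(H)\approx nc_q/\sqrt q$. ∎

#### 4.2.2 Random Rotations

Let $O$ be Haar distributed on $SO(n)$, with rows $o_i^T$. We write $\zeta\prec\alpha$ if $\|\zeta\|_{L^\nu}=O(n^\delta\alpha)$ for every fixed $\nu\ge1$ and $\delta>0$, uniformly in any indices. This relation is preserved by sums, products and maxima over polynomially many indices. It implies that $|\zeta|\le n^\delta\alpha$ w.h.p. We use three known facts.

**(F1)** If $\Theta$ is symmetric with trace zero, then $o_i^T\Theta o_i\prec\|\Theta\|_F/n$. This follows from the moment bounds for Gaussian quadratic forms and the independence of the norm and direction of a Gaussian vector. In particular, $o_i^T\Theta o_i\prec\operatorname{tr}\Theta/n$ for $\Theta\succeq0$.

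**(F2)** If $f:SO(n)\to\mathbb R$ is $1$-Lipschitz in the Frobenius norm, then $\mathbb P(|f-\operatorname{med}f|>t)\le2e^{-cnt^2}$ for an absolute $c>0$ (Meckes, 2019, Chapter 5).

**(F3)** Let $f$ be a smooth map from $SO(n)$ to symmetric matrices of size at most $n$. Let $\partial_{ij}$ be the derivative in the direction $(e_ie_j^T-e_je_i^T)O$, and put $\Gamma(f)=\sum_{i<j}(\partial_{ij}f)^2$. For integers $\nu\ge1$,
$$
\big(\mathbb E\|f-\mathbb Ef\|^{2\nu}\big)^{1/\nu}\le C\nu\,n^{1/\nu-1}\big(\mathbb E\|\Gamma(f)\|^\nu\big)^{1/\nu}.
$$
This follows from Theorem 1.1 of Huang and Tropp (2021), since $SO(n)$ has Ricci curvature of order $n$. In particular, $\|\Gamma(f)\|\prec\alpha^2$ implies $\|f-\mathbb Ef\|\prec\alpha/\sqrt n$.

**Lemma 8.** *Let $\Theta,\Theta',\Psi$ be deterministic diagonal matrices. Put $K=O\Theta O^T$, $K'=O\Theta'O^T$ and*
$$
\Theta^\circ=\Theta-\tfrac{\operatorname{tr}\Theta}nI,\qquad\varphi=\|\Theta^\circ\|_F,\qquad a=\operatorname{diag}(O\Theta^\circ O^T).
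$$

(a) *If $0\preceq\Theta,\Theta'\preceq I$ have traces at most $k$, then $f=K\circ K'$ satisfies*
$$
\|f-\mathbb Ef\|\prec n^{-1}+kn^{-3/2}+(\|\mathbb Ef\|/n)^{1/2}.
$$

(b) *If $\|\Psi\|\le1$, then $f=\Psi O^T\operatorname{Diag}(a)O\Psi$ satisfies*
$$
\mathbb Ef=\tfrac2{n+2}\Psi\Theta^\circ\Psi,\qquad\|f-\mathbb Ef\|\prec\varphi\|\Psi\|_F\,n^{-3/2}.
$$

(c) *We have $\|a\|_\infty\prec\varphi/n$ and $\|a\|^2-2\varphi^2/(n+2)\prec\varphi^2n^{-3/2}$.*

*Proof.* (a) Put $h_{ij}=Ke_j\circ K'e_i+Ke_i\circ K'e_j$. Then $\partial_{ij}f=(e_i-e_j)h_{ij}^T+h_{ij}(e_i-e_j)^T$, so
$$
\Gamma(f)\preceq4\sum_{i<j}\|h_{ij}\|^2(e_ie_i^T+e_je_j^T)+4\sum_{i<j}h_{ij}h_{ij}^T.
$$
We have $\sum_j\|Ke_j\circ K'e_i\|^2=\sum_l(K^2)_{ll}(K'_{li})^2\le K'_{ii}\max_lK_{ll}$, and likewise with $K$ and $K'$ exchanged. So the first term has norm $\prec k^2/n^2$. By the Schur product theorem, the second is at most $8K^2\circ K'^2\preceq8f$.

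For fixed $\nu$, (F3) now shows that $y=(\mathbb E\|f-\mathbb Ef\|^{2\nu})^{1/(2\nu)}$ satisfies
$$
y^2\lesssim n^{1/\nu-1}\big(y+\|\mathbb Ef\|+n^{1/\nu}k^2/n^2\big).
$$
Solve this quadratic inequality and take $\nu$ large.

(b), (c) The means follow from (7), and the bound on $\|a\|_\infty$ follows from (F1). Note that $\partial_{ij}a=2K_{ij}(e_i-e_j)$. With $\psi_i=\Psi o_i$, we have $f=\sum a_i\psi_i\psi_i^T$ and
$$
\partial_{ij}f=(a_i-a_j)(\psi_i\psi_j^T+\psi_j\psi_i^T)+2K_{ij}(\psi_i\psi_i^T-\psi_j\psi_j^T).
$$
Since $\sum\psi_i\psi_i^T\preceq I$ and $\sum_{j\ne i}K_{ij}^2\le o_i^T(\Theta^\circ)^2o_i$, it follows that
$$
\|\Gamma(f)\|\lesssim\|a\|_\infty^2\|\Psi\|_F^2+\max_i\|\psi_i\|^2\,o_i^T(\Theta^\circ)^2o_i\prec\varphi^2\|\Psi\|_F^2/n^2.
$$
Similarly, $\partial_{ij}\|a\|^2=4K_{ij}(a_i-a_j)$, so $\Gamma(\|a\|^2)\lesssim\|a\|_\infty^2\varphi^2\prec\varphi^4/n^2$. Apply (F3). ∎

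### 4.3 Proof of Theorem 2

Write $n=N_0$ and $k=n-m$, and scale $\Sigma_0$ so that its eigenvalues are of order one. If $k<0$, then $\lambda=0$ and $\mathcal R$ fails. If $k>0$, then $Y$ is almost surely generic.

Suppose that $n/m\to\infty$. Lemmas 5(a) and 7 give, w.h.p.,
$$
\lambda=\mathcal V(\Sigma_\perp^{-1/2})\ge\mathcal V(I)/\|\Sigma_\perp^{-1/2}\|\gtrsim n/\sqrt m.
$$
Also, w.h.p. $\max\|y_i\|\lesssim\sqrt m+\sqrt{\log n}=o(n/\sqrt m)$. So $\mathcal R$ holds w.h.p. by Lemma 5(d).

From now on, $k\ge0$ and $n\lesssim m$. Define
$$
V_0=Y(Y^TY)^{-1},\qquad K=V_0V_0^T.
$$
Let the columns of $G\in\mathbb R^{n\times k}$ be an orthonormal basis of $\ker Y^T$, and put $\Pi=GG^T$. The solutions of $V^TY=I$ are the matrices $V_0-GW$ with $W\in\mathbb R^{k\times m}$.

Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of $K$. The nonzero ones are those of $(Y^TY)^{-1}$, so Lemma 6 applies to them with $\Phi=\Sigma_\perp^{-1}$. The law of $Y$ is invariant under left rotations, and (3) is equivariant under rotations of $\mathbb R^m$. Conditionally on the $\kappa_j$, we may therefore take
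$$
X:=[V_0,\ G]=O\operatorname{Diag}(\sqrt{\kappa_1},\dots,\sqrt{\kappa_m},1,\dots,1)
$$
with $O$ Haar distributed. We use the notation of Lemma 8 with $\Theta=\operatorname{Diag}(\kappa)$.

#### 4.3.1 Failure for $k<n^{0.66}$

Put $\tau=\operatorname{tr}K$. We first show that w.h.p.
$$
k\tau\le n^{1.001},\qquad\varphi\gtrsim n^{0.01}. \tag{8}
$$
The trace $\tau$ is a sum of $m$ bounded multiples of variables with the law of $1/\chi^2_{k+1}$. For $k\ge2$ these have mean $1/(k-1)$. For $k=1$ they are w.h.p. all at most $n^2$, and their means after truncation at $n^2$ are $O(\log n)$. Markov's inequality gives the first bound.

For the second, append independent rows to $Y$ until it has $m+k'$ rows, where $k'=\lceil n^{0.66}\rceil$. By interlacing, the new eigenvalues satisfy $\kappa_{j+k'}\le\kappa_j'\le\kappa_j$. By Lemma 6, w.h.p. $\sum\kappa_j'\lesssim n/k'$ and $\sum\kappa_j'^2\gtrsim n^{0.02}$. Thus $\kappa_j\lesssim1/k'$ for $j\ge n/2$. Keeping only these entries of $\Theta^\circ$ gives $\varphi\ge\tau/\sqrt{2n}-o(1)$. Since $\varphi^2+\tau^2/n=\sum\kappa_j^2\gtrsim n^{0.02}$, this proves (8).

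Condition on a spectrum satisfying (8). If $\mathcal R$ holds, all rows of $V=U/\lambda=V_0-GW$ have norm $1/\lambda$. Lemma 5(b) gives $\lambda^{-2}\le\max K_{ii}$, and so
$$
\|W\|_F^2=n\lambda^{-2}-\tau\le n\|a\|_\infty.
$$
Since $\sum a_i=0$, we have $\sum a_i\|v_i\|^2=0$. Expanding this identity yields
$$
\|a\|^2\le2(n\|a\|_\infty)^{1/2}\|G^T\operatorname{Diag}(a)V_0\|_F+n\|a\|_\infty\|G^T\operatorname{Diag}(a)G\|. \tag{9}
$$
By Lemma 8(c), the left side is $\approx2\varphi^2/n$. For $k=0$ the right side vanishes.

For $k\ge1$, apply Lemma 8(b) to coordinate projectors $\Psi$. Those of rank two show that every off-diagonal entry of $O^T\operatorname{Diag}(a)O$ is $\prec\varphi n^{-3/2}$. Using also the projector onto the last $k$ coordinates, we get
$$
\|G^T\operatorname{Diag}(a)V_0\|_F\prec\frac{\varphi\sqrt{k\tau}}{n^{3/2}},\qquad
\|G^T\operatorname{Diag}(a)G\|\prec\frac{\varphi\sqrt k}{n^{3/2}}+\frac\tau{n^2}.
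$$
The right side of (9) is therefore
$$
\prec\frac{\varphi^2}n\left(\sqrt{\frac{k\tau}{n\varphi}}+\sqrt{\frac kn}+\frac\tau{n\varphi}\right)\lesssim n^{-0.004}\,\frac{\varphi^2}n.
$$
So (9) fails w.h.p., and $\mathbb P(\mathcal R)\to0$. This is the assertion of the theorem, since $w\to-\infty$ in this range.

#### 4.3.2 Signed Weights

**Lemma 9.** *Let $Y$ be generic. Suppose that $P=\operatorname{Diag}(p)$ and $V$ satisfy*
$$
\textstyle\sum p_i>0,\qquad G^TPG\succ0,\qquad V^TY=I,\qquad G^TPV=0,
$$
*and that all rows of $V$ have the same norm $s$. Then $\mathcal R$ holds if and only if every $p_i$ is positive. In that case $\lambda=1/s$ and $U=V/s$.*

*Proof.* Since $G^TPV=0$, we have $PV=YR$ for some $R$. Then $R=V^TPV$ and $Ry_i=p_iv_i$. If all $p_i>0$, then $R\succ0$, and $R/\operatorname{tr}R$ has objective value $1/s$ in (3). By Lemma 5(b) it is optimal and $U=V/s$.

Conversely, let $Q_0$ be an invertible minimizer. Then $p_i'=\|Q_0y_i\|$ and $V'=U/\lambda$ also satisfy the hypotheses, with $s'=1/\lambda$. The hypotheses say that $V$ is the unique minimizer of $\sum p_i\|\tilde v_i\|^2$ subject to $\tilde V^TY=I$, and likewise for $V'$ and $p'$. Comparing $V$ with $V'$ in the two problems gives $s\le s'\le s$, and then $V=V'$. Thus $y_i$ is an eigenvector of $Q_0^{-1}R$ with eigenvalue $sp_i/p_i'$. By genericity, $p$ is a multiple of $p'$. The multiple is positive because $\sum p_i>0$. ∎

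Now let $k\ge n^{0.66}$. The smallest singular value of an $n\times m$ standard Gaussian matrix is at least $\sqrt n-\sqrt m-t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Hence w.h.p. $\|K\|\lesssim n/k^2$, while $\operatorname{tr}K\asymp m/k$ by Lemma 6.

Condition on such a spectrum, and rescale $Y$ so that
$$
\operatorname{tr}K=k,\qquad\|K\|\lesssim1.
$$
Define
$$
\beta=k/n,\qquad\eta=n/k^{3/2},\qquad\ell=a/(2\beta^2).
$$
We will use the relations $\eta\le n^{0.01}$, $\eta\sqrt\beta\le n^{-0.16}$, $\eta\beta=k^{-1/2}$ and $\eta\sqrt n=\beta^{-3/2}$.

**Proposition 10.** *W.h.p. there are $p$ and $V$ satisfying the hypotheses of Lemma 9 such that*
$$
\|p-\mathbf1-\ell\|_\infty\le n^{-0.03}\eta,\qquad s^2=(1+o(1))\beta,\qquad\|V\|\lesssim1.
$$

*Proof.* Put $\omega=n^{0.01}$, $\rho=n^{-0.06}$ and $J=I-\mathbf1\mathbf1^T/n$.

*Step 1: a set of good rotations.* Let $\mathcal G$ be the set of $O$ with the following properties.

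- (G1) All $K_{ii}$ and $\Pi_{ii}$ are at most $2\beta$, and $\|\ell\|_\infty\le\omega\eta$.
- (G2) $\|\Pi\circ K-\beta^2J\|\le n^{-0.15}\beta^2$ and $\|J(\Pi\circ\Pi)J\|\le\omega^2\beta^2$.
- (G3) $\|X^T\operatorname{Diag}(\ell)X\|\le n^{-0.15}$.
- (G4) Every submatrix formed by at most $n^{0.92}$ rows of $X$ has squared norm at most $n^{0.005}(\beta+n^{-0.08})$.

We claim that $\mathbb P(\mathcal G)\to1$. Property (G1) follows from (F1). Lemma 8(b) shows that the norm in (G3) is $\prec\beta^{-2}(n^{-1}+kn^{-3/2})\lesssim n^{-0.16}$.

For (G2), symmetry shows that the means of both entrywise products are combinations of $I$ and $\mathbf1\mathbf1^T$. The rows of $\Pi\circ K$ sum to zero, so (7) gives $\mathbb E(\Pi\circ K)=(1+O(1/n))\beta^2J$. The matrix $\Pi\circ\Pi$ is positive semidefinite, with nonnegative entries and row sums $\beta$. So its mean has norm $\beta$ and acts on $\mathbf1^\perp$ as a scalar in $[0,2\beta^2]$. By Lemma 8(a), the two deviations from the means are $\prec n^{-0.16}\beta^2$ and $\prec\sqrt k/n=\eta\beta^2$.

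For (G4), fix a unit vector $v$. The function $\|X^Tv\|$ has a bounded Lipschitz constant in $O$ and second moment $2\beta$. Apply (F2) and a union bound over $1/2$-nets of the relevant coordinate spheres. These nets have $\exp(O(n^{0.92}\log n))$ points in total.

*Step 2: a fixed point equation.* Fix $O\in\mathcal G$, and let
$$
\mathcal B=\{r\perp\mathbf1:\ \|r\|_\infty\le\eta,\ \|r\|\le n^{-0.12}\eta\sqrt n\}.
$$
For $r\in\mathcal B$, put $b=\ell+r$ and $E=\operatorname{Diag}(b)$. At most $n^{0.92}$ entries of $r$ exceed $n^{-0.08}\eta$ in absolute value. Treating these by (G4) gives $\|X^T\operatorname{Diag}(r)X\|\lesssim n^{-0.065}$. With (G3), we get $\|X^TEX\|\le\rho$ for large $n$. The matrices
$$
M=G^TEG,\qquad Z=G^TEV_0,\qquad W=(I+M)^{-1}Z
$$
therefore have spectral norm $O(\rho)$.

The pair $p=\mathbf1+b$, $V=V_0-GW$ satisfies the four displayed hypotheses of Lemma 9. It remains to make the row norms equal. Using $W=Z-MW$ and $\operatorname{diag}(GZV_0^T)=(\Pi\circ K)b$, we obtain
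$$
J\operatorname{diag}(VV^T)=2\beta^2\big(\mathcal T_O(r)-r\big),
$$
where
$$
\mathcal T_O(r)=\beta^{-2}J\Big[(\beta^2J-\Pi\circ K)b+\operatorname{diag}(GMWV_0^T)+\tfrac12\operatorname{diag}(GWW^TG^T)\Big].
$$
So we need a fixed point of $\mathcal T_O$.

*Step 3: contraction.* For any vector $v$, $\|G^T\operatorname{Diag}(v)V_0\|_F^2=v^T(\Pi\circ K)v$, and similarly with $G$ in place of $V_0$. By (G2), for $v\perp\mathbf1$,
$$
\|G^T\operatorname{Diag}(v)V_0\|_F\le2\beta\|v\|,\qquad\|G^T\operatorname{Diag}(v)G\|_F\le\omega\beta\|v\|. \tag{10}
$$
Taking adjoints, for all matrices $S$ of the appropriate size,
$$
\|\operatorname{diag}(GSV_0^T)\|\le2\beta\|S\|_F,\qquad\|J\operatorname{diag}(GSG^T)\|\le\omega\beta\|S\|_F. \tag{11}
$$
At $r=0$ we have $\|M\|,\|W\|\lesssim n^{-0.15}$ and $\|W\|_F\lesssim\beta\|\ell\|$. Hence
$$
\|\mathcal T_O(0)\|\lesssim n^{-0.15}\omega\|\ell\|\le n^{-0.13}\eta\sqrt n. \tag{12}
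$$

Take a second pair $(O',r')\in\mathcal G\times\mathcal B$, and mark its quantities with primes. Put $\delta=\|O-O'\|_F$ and $\Delta=\|r-r'\|+\beta^{-3/2}\delta$. We claim that
$$
\|\mathcal T_O(r)-\mathcal T_{O'}(r')\|\lesssim\rho\omega^2\Delta=n^{-0.04}\Delta. \tag{13}
$$
By (G1), $\|a-a'\|\lesssim\sqrt\beta\,\delta$, so $\|b-b'\|\lesssim\Delta$. Also,
$$
\|X^TE'X-X'^TE'X'\|_F\lesssim\omega\eta\delta\le\rho\beta\Delta. \tag{14}
$$
Together with (10), this gives $\|M-M'\|_F+\|Z-Z'\|_F\lesssim\omega\beta\Delta$. The same bound holds for
$$
W-W'=(I+M)^{-1}[Z-Z'-(M-M')W'].
$$
Consequently,
$$
\|MW-M'W'\|_F+\|WW^T-W'W'^T\|_F\lesssim\rho\omega\beta\Delta. \tag{15}
$$
If $\|S\|\lesssim\rho$, estimating row by row with (G1) gives
$$
\|\operatorname{diag}(GSV_0^T-G'SV_0'^T)\|\lesssim\rho\sqrt\beta\,\delta\le\rho\beta^2\Delta, \tag{16}
$$
and the same holds with $G,G'$ in place of $V_0,V_0'$. Estimates (11), (15) and (16) prove (13) for the last two terms of $\mathcal T$.

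For the first term, (G2) bounds $(\beta^2J-\Pi\circ K)(b-b')$. What remains is
$$
(\Pi\circ K-\Pi'\circ K')b'=\operatorname{diag}\big(G(G^TE'V_0-Z')V_0^T\big)+\operatorname{diag}(GZ'V_0^T-G'Z'V_0'^T).
$$
By (11), (14) and (16), its norm is $O(\rho\beta^2\Delta)$. This proves (13).

*Step 4: removing the constraints.* Compose $\mathcal T_O$ with the Euclidean projection onto $\mathcal B$. By (13), this map has a unique fixed point $r(O)$. By (12) and (13), for $O,O'\in\mathcal G$,
$$
\|r(O)\|\lesssim n^{-0.13}\eta\sqrt n,\qquad\|r(O)-r(O')\|\lesssim n^{-0.04}\eta\sqrt n\,\|O-O'\|_F.
$$
Extend each coordinate $r_i$ from $\mathcal G$ to $SO(n)$ with the same Lipschitz constant.

Signed permutations of the rows of $O$ with determinant one preserve $\mathcal G$, and they permute the coordinates of $r$ transitively. Hence $\mathbb E[r_i^2\mathbf1_{\mathcal G}]\lesssim n^{-0.26}\eta^2$ for every $i$. Since $\mathbb P(\mathcal G)\to1$, the median of each extension is $O(n^{-0.13}\eta)$. By (F2) and a union bound, w.h.p. $\|r(O)\|_\infty\le n^{-0.03}\eta$.

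On this event $r(O)$ lies in the interior of $\mathcal B$ relative to $\mathbf1^\perp$. The projection is therefore inactive, and $\mathcal T_O(r)=r$. Finally, $\|V\|\lesssim1$ and $ns^2=k+\|W\|_F^2=k(1+O(\rho^2))$. ∎

#### 4.3.3 The Smallest Weight

If $k\ge n^{0.7}$, then $\eta\le n^{-0.05}$. By (G1) and Proposition 10, all the weights are $1+o(1)$ w.h.p. So $\mathbb P(\mathcal R)\to1$, and here $w\to\infty$.

It remains to treat $n^{0.66}\le k\le n^{0.7}$. By Lemma 6, we may also assume that the rescaled spectrum satisfies $\operatorname{tr}\Theta^2=k(1+O(n^{-0.1}))$. Put
$$
\zeta_i=\frac{\sqrt2\,\ell_i}\eta=\frac{n(K_{ii}-\beta)}{\sqrt{2k}}.
$$
By Lemma 9 and Proposition 10, up to events of vanishing probability, $\mathcal R$ lies between the two events
$$
\big\{\min_i\zeta_i>-\sqrt2/\eta\pm2n^{-0.03}\big\}. \tag{17}
$$

Fix $j$ and condition on $o_1,\dots,o_{j-1}$. Then $o_j$ has the law of $g/\|g\|$, where $g$ is standard Gaussian on their orthogonal complement. Compressing $\Theta$ to this complement changes $\operatorname{tr}\Theta$ and $\operatorname{tr}\Theta^2$ by $O(1)$. The traceless part $\Theta_j$ of the compression thus has $\|\Theta_j\|\lesssim1$ and $\|\Theta_j\|_F^2=k(1+O(n^{-0.1}))$. Outside an event of probability $2\exp(-cn^{0.8})$, we have $\|g\|^2=n(1+O(n^{-0.1}))$, and then
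$$
\zeta_j=(1+O(n^{-0.1}))\,\chi+O(k^{-1/2}),\qquad\chi=\frac{g^T\Theta_jg}{\sqrt2\|\Theta_j\|_F}.
$$

The variable $\chi$ has mean zero and variance one. For $\nu\ge3$, its $\nu$th cumulant has absolute value
$$
2^{\nu-1}(\nu-1)!\,\frac{|\operatorname{tr}\Theta_j^\nu|}{(\sqrt2\|\Theta_j\|_F)^\nu}\le\nu!\,(C/\sqrt k)^{\nu-2}.
$$
Let $\bar\Phi$ be the standard normal upper tail. Under this cumulant bound, $\mathbb P(\chi\le-t)/\bar\Phi(t)\to1$ uniformly for $0\le t=o(k^{1/6})$ (Saulis and Statulevičius, 1991, Lemma 2.3).

Suppose that $n\bar\Phi(t_n)\to\mu\in(0,\infty)$. Then $t_n\sim\sqrt{2\log n}$, and changing $t_n$ by $O(n^{-0.03})$ does not affect the limit. The conditional probability of $\zeta_j\le-t_n$ is therefore $(1+o(1))\mu/n$, uniformly in the earlier rows. By exchangeability, the $j$th factorial moment of $\#\{i:\zeta_i\le-t_n\}$ tends to $\mu^j$. This count has a Poisson limit, and so $\mathbb P(\min_i\zeta_i>-t_n)\to e^{-\mu}$.

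If $w$ converges, take $t_n=\sqrt2/\eta$. Then
$$
t_n^2/2=k^3/n^2=\log m-\tfrac12\log(4\pi\log m)+w+o(1),
$$
so $n\bar\Phi(t_n)=e^{-w}+o(1)$, and (17) gives the result. If $w\to\pm\infty$, compare $\sqrt2/\eta$, which increases with $k$, with its values for fixed $w$. This completes the proof of Theorem 2. ∎

### 4.4 Proof of Theorem 3

Keep $n=N_0$ and $k=n-m$. If $k<n^{0.66}$, then $\mathbb P(\mathcal R)\to0$, and both claims follow from Theorem 1(ii). Assume that $k\ge n^{0.66}$.

We first show that, if $\liminf N_1/d>1$, then on $\mathcal R$, outside an event of vanishing probability,
$$
\mathcal S^2=(1+o(1))\,\frac{N_1(N_1-d)}{\theta^2d^2}. \tag{18}
$$
This relation is invariant under separate rescaling of the inliers and the outliers. So assume that the eigenvalues of $\Sigma_0$ and $\Sigma_1$ are of order one, and that they equal one in the haystack model. Then $\|A\|\lesssim1$, and the eigenvalues of $\Sigma_c$ are also of order one.

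On $\mathcal R$, outside an event of vanishing probability,
$$
\lambda^2=(1+o(1))\frac{c_m^2nk}{\operatorname{tr}\Sigma_\perp^{-1}},\qquad\|U\|^2=o(\lambda^2+n). \tag{19}
$$
Indeed, if $n\lesssim m$, Lemma 9 and Proposition 10 give $\lambda^2=(1+o(1))n/\operatorname{tr}K$ and $\|U\|^2\lesssim n/k$. Both relations are scale invariant, and Lemma 6 evaluates $\operatorname{tr}K$. If $n/m\to\infty$, use Lemma 7 and $\|U\|^2\le n=o(\lambda^2)$.

Condition on such a $Y$. Since $U^TY=\lambda I$,
$$
B=\lambda A^T+U^T\Xi\,\Sigma_c^{1/2},
$$
where $\Xi$ is an $n\times d$ standard Gaussian matrix. Put $\tilde T=T\Sigma_1^{-1/2}$ and $\tilde H=\Sigma_1^{-1/2}H$. Then $\tilde H\tilde H^T=\tilde T^T\tilde T$, and $\mathcal S=\mathcal V(\tilde H)$ for the standardized inliers $\Sigma_1^{-1/2}z_j$. As $\|U\|_F^2=n$,
$$
t^2:=\mathbb E\|\tilde T\|_F^2=\lambda^2\operatorname{tr}\big(\Sigma_1^{-1}(I+AA^T)\big)+n\operatorname{tr}(\Sigma_1^{-1}\Sigma_c)\asymp d(\lambda^2+n).
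$$
By (19), $t=(1+o(1))c_dd\,\theta$. Here we use that either $c_m\to1$ or $n=o(\lambda^2)$.

The function $\|\tilde T\|_F$ is $O(\|U\|)$-Lipschitz in $\Xi$. Gaussian concentration and (19) give $\|\tilde H\|_F=\|\tilde T\|_F\approx t$. We now check the hypotheses of Lemma 7.

- Suppose $d\to\infty$. Chevet's inequality $\mathbb E\|U^T\Xi\|\le\|U\|_F+\sqrt d\|U\|$ gives $\|\tilde H\|=O_P(\lambda+\sqrt n+\sqrt d\|U\|)=o_P(t)$. This is case (a).
- Suppose $d$ is fixed, so that we are in the haystack model. The same concentration bound gives $\|\tilde Tv\|^2\approx\lambda^2+n$ for each fixed unit vector $v$. This is case (b).

The inliers are independent of $\tilde H$, so Lemma 7 proves (18).

If $N_1\ge(1+\varepsilon)N^*$, then $N_1\ge(1+\varepsilon)d$, and (18) gives $\mathcal S>1$. Theorem 1(i) and Lemma 5(c) prove part (i).

Suppose that $N_1\le(1-\varepsilon)N^*$. If $N_1<d$, then $\mathcal S=0$ on $\mathcal R$. Otherwise, add independent inliers until there are $N_1'=\lfloor(1-\varepsilon/2)N^*\rfloor$. This can only increase $\mathcal S$. Eventually
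$$
N_1'\ge(1+\varepsilon/3)d,\qquad N_1'(N_1'-d)\le(1-\varepsilon/2)\theta^2d^2.
$$
So (18) gives $\mathcal S<1$, and Theorem 1(ii) proves part (ii). ∎

### 4.5 Proof of Theorem 4

Put $u_i=y_i/\|y_i\|$, $M=\sum u_iy_i^T\succeq0$ and $\lambda_R=\|M\|$. Define $B,H,T,\Omega$ and $\mathcal S$ as before, with $\lambda_R$ in place of $\lambda$. Note that $F(P_{L^{*\perp}})=\operatorname{tr}M$.

For feasible $Q$,
$$
\langle M,I-Q_{22}\rangle\le\lambda_R\operatorname{tr}(I-Q_{22})=\lambda_R\operatorname{tr}Q_{11}.
$$
The argument for (6) gives $F(Q)\ge\operatorname{tr}M+(1-\mathcal S^{-1})\sum_j\|Q_1z_j\|$. If $\mathcal S>1$, the inliers span $L^*$ because $H$ is invertible. Hence $P_{L^{*\perp}}$ is the unique solution.

If $\mathcal S<1$, choose $W$ with $\operatorname{tr}(WH)=1$ and $\sum_j\|Wz_j\|<1$. After multiplying $W$ on the left by an orthogonal matrix and scaling it down, we may assume $WH\succeq0$. The top block of $\Omega W$ then has trace $s=\lambda_R\operatorname{tr}(H^{-1}W)\ge0$.

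Let $v$ be a top unit eigenvector of $M$. Let $Q_t$ have first $d$ columns $t\Omega W$ and last $m$ columns $\binom0{I-tsvv^T}$. As $t\downarrow0$, we have $\operatorname{tr}Q_t=m$, $\|Q_t\|\le1+O(t^2)$ and
$$
F(Q_t)=\operatorname{tr}M+t\Big(\sum_j\|Wz_j\|-1\Big)+o(t).
$$
Replacing $Q_t$ by $m|Q_t|/\operatorname{tr}|Q_t|$ increases neither $F$ nor the norm. Mixing the result with $(m/D)I$, with weight $O(t^2)$, makes it feasible. So $P_{L^{*\perp}}$ is not a solution.

It remains to evaluate $\mathcal S$. Rescale to standard Gaussian inliers and outliers, and write $n=N_0$. We claim that
$$
\lambda_R\approx c_m(\sqrt n+\sqrt m)^2/\sqrt m,\qquad\|U\|^2=o_P(\lambda_R^2+n). \tag{20}
$$
If $n\lesssim m$, then $\|y_i\|\approx\sqrt m$ uniformly in $i$, and $\|Y\|\approx\sqrt n+\sqrt m$. The latter is the theorem of Geman (1980) when $n\asymp m$. When $n=o(m)$, it follows from Corollary 5.35 of Vershynin (2012). These estimates give (20), with $\|U\|=O_P(1)$.

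If $n/m\to\infty$, note that the vectors $y_i/\|y_i\|^{1/2}$ have covariance $(c_m/\sqrt m)I$. Their subgaussian norm is $O(m^{-1/4})$, because
$$
2m^{1/4}|v^Ty|/\|y\|^{1/2}\le|v^Ty|+\sqrt m\,|v^Ty|/\|y\|.
$$
Their sample covariance is therefore consistent in relative spectral norm (Vershynin, 2012, Theorem 5.39). Thus $\lambda_R\approx c_mn/\sqrt m$ and $\|U\|^2\le n=o_P(\lambda_R^2)$, which proves (20).

The argument of §4.4 now applies, with (20) in place of (19), $B=U^T\Xi$ and $t^2=d(\lambda_R^2+n)$. It gives (18) with $\theta_R$ in place of $\theta$, and both assertions follow as before. ∎

## 5. Conclusion

Exact recovery by GMS is decided by two smaller convex problems, one for the outliers and one for the transformed inliers. For Gaussian data each has a sharp transition, and together they give the region in which the estimator succeeds.

Several questions remain. The proof of Theorem 2 uses rotation invariance, and we do not know whether the same limit law holds for non-Gaussian outliers. We have not determined the width of the inlier transition. It would also be useful to know how close the bottom eigenvectors of $\hat Q$ remain to $L^*$ below the thresholds, or in the presence of noise.
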